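# What Follows from a Limited Belief? The Complexity of Validity in the Quantifier-Free Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the logic of limited belief, a formula is believed at level $k$ if $k$ case splits suffice to establish it. The complexity of querying an explicit knowledge base in this logic is known. We ask how hard it is to reason from premises that are themselves believed only at a positive level, and more generally to decide validity. We consider quantifier-free formulas without nested beliefs.

With the usual infinite supply of standard names, belief levels behave exactly like prices in a game. This gives a complete calculus and shows that validity is PSPACE-complete, even for levels written in binary. With any fixed finite number $d\ge 2$ of names, which includes ordinary true/false splitting, validity is co-NEXP-complete for levels written in unary. Hardness already holds for a single implication $\mathbf B_j\alpha\supset\mathbf B_k\beta$.

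## 1 Introduction

Logics of limited belief describe agents who draw only some of the consequences of their knowledge [Liu et al., 2004; Lakemeyer and Levesque, 2016; Schwering, 2017]. An agent holds a set of clauses. It believes $\alpha$ at level $k$, written $\mathbf B_k\alpha$, if it can establish $\alpha$ by unit propagation, subsumption and $k$ nested case splits. A split selects a function term and considers every standard name as its value.

Chen, Saffidine and Schwering [2018] classified the complexity of deciding whether $\mathbf B_0\mathrm{KB}\supset\mathbf B_k\beta$ is valid, for a quantifier-free query and a knowledge base in conjunctive normal form. The problem is in PTIME for constant $k$ and PSPACE-complete in general. It is the problem of an observer who can read the agent's clauses.

Often an observer knows only what the agent is able to work out. Suppose a Sudoku player can determine a row with three case splits. What else must she be able to determine with five? This asks whether $\mathbf B_3\alpha\supset\mathbf B_5\beta$ is valid. Now there is no given set of clauses on which to evaluate the query. The agent may hold infinitely many clauses and split terms that neither formula mentions, so even decidability needs an argument.

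The number of available names also starts to matter. Let $\alpha_1,\alpha_2,\alpha_3$ each be a conjunction of two literals, over six distinct terms, and consider

$$\mathbf B_1(\alpha_1\lor\alpha_2\lor\alpha_3)\supset \mathbf B_1(\alpha_1\lor\alpha_2)\lor\mathbf B_1(\alpha_1\lor\alpha_3)\lor\mathbf B_1(\alpha_2\lor\alpha_3).\tag{1}$$

The premise says that each case of some split establishes one of the $\alpha_i$. If splits have two cases, two of the $\alpha_i$ are enough, and (1) is valid. With three or more cases it is not.

### Contribution

We determine the complexity of validity for quantifier-free formulas without nested beliefs. Table 1 lists the results.

| Restriction | Infinitely many names | Fixed finite number $d\ge2$ of names |
|---|---|---|
| All levels constant | co-NP-c (Theorem 6) | co-NP-c (Corollary 12) |
| Premise levels constant | PSPACE-c (Theorem 6) | PSPACE-c (Corollary 12) |
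| Premises in CNF | PSPACE-c (Theorem 6) | PSPACE-c (Theorem 6) |
| None | **PSPACE-c** (Theorem 6) | **co-NEXP-c** (Theorem 11) |

*Table 1: The complexity of validity, with levels in unary. Premises are the beliefs that occur negatively. Theorem 6 also covers binary levels.*

With infinitely many names, all that can be done with a premise $\mathbf B_j\alpha$ is to pay $j$ splits and then treat $\alpha$ as explicitly believed. We prove this by constructing a model in which nothing is cheaper. Hence the whole logic is no harder than the problem of Chen et al., and it has a simple complete calculus.

One might expect finitely many names to make reasoning easier, but they make it provably intractable. With $d$ names, a split tree of depth $j$ has only $d^j$ leaves. A countermodel has to decide which outcomes these leaves receive, and we show that this decision is NEXP-hard. Counting the names in the formula does not help either: a formula with $O(q)$ symbols and a single name can be valid exactly when fewer than $2^q$ names exist.

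The closest earlier work on validity is the axiomatization of the propositional part of the logic SL by Liu et al. [2004]. SL splits on believed clauses rather than on terms, so its valid formulas are different. The idea of realizing a belief by a finite model over auxiliary symbols goes back to their completeness proof. Two-way splits are used, under other semantics, by Klassen et al. [2015] and D'Agostino [2015]. Later logics based on possible worlds [Lakemeyer and Levesque, 2020; 2026] again aim at tractable reasoning from a knowledge base. We know of no earlier complexity classification of general validity in this line of work. Our hardness proofs borrow an idea from the ordering gadget of Chen et al.: a split made too late is punished by a task that no longer fits into the budget.

Section 2 defines the logic and the problem. Section 3 presents a gadget for building models. Sections 4 and 5 treat infinitely and finitely many names.

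## 2 The Logic of Limited Belief

We follow Chen et al. [2018], except that the set $N$ of standard names may have any size $d\in\{2,3,\dots\}\cup\{\infty\}$. We call the resulting logic $\mathcal L_d$. Their logic is $\mathcal L_\infty$.

### 2.1 The Language

There are infinitely many function terms, called *terms* below. Their inner structure plays no role. A *literal* is $t=n$ or $\neg\, t=n$, also written $t\ne n$, for a term $t$ and a name $n$. Exchanging $=$ and $\ne$ turns $\ell$ into $\bar\ell$. We fix two distinct names $\top,\bot$. A term $t$ used as a formula stands for $t=\top$.

*Objective* formulas are built from literals with $\neg$ and $\lor$. A *belief atom* is $\mathbf B_k\alpha$ with $k\ge0$ and $\alpha$ objective. *Formulas* are built from literals and belief atoms with $\neg$ and $\lor$. The connectives $\land$ and $\supset$ are the usual abbreviations.

### 2.2 The Semantics

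The literal $t=n$ *admits* the value $n$, and $t\neq n$ admits all other values. Let $\ell,m$ be literals on the same term. Then $\ell$ *subsumes* $m$ if $m$ admits every value that $\ell$ admits. They are *complementary* if they admit no common value, that is, if $\ell$ subsumes $\bar m$. For $d\geq3$ these are the definitions of Chen et al. For $d=2$, the literals $t\ne\top$ and $t=\bot$ subsume each other, as in propositional logic.

A *clause* is a finite set of literals. We identify nonempty clauses with disjunctions and unit clauses with literals, and write $\square$ for the empty clause. A clause $c$ subsumes $c'$ if each literal of $c$ subsumes one of $c'$. *Unit propagation* of $c$ with $\ell$ deletes from $c$ the literals complementary to $\ell$. The closure of a set of clauses $s$ under subsumption and unit propagation is $\mathsf{UP}(s)$. Truth is defined by these rules:

1. For a clause $c$: $s\Vdash c$ iff $c\in\mathsf{UP}(s)$.
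2. If $\alpha\lor\beta$ is not a clause: $s\Vdash\alpha\lor\beta$ iff $s\Vdash\alpha$ or $s\Vdash\beta$.
3. $s\Vdash\neg(\alpha\lor\beta)$ iff $s\Vdash\neg\alpha$ and $s\Vdash\neg\beta$.
4. $s\Vdash\neg\neg\alpha$ iff $s\Vdash\alpha$.
5. $s\Vdash\mathbf B_0\alpha$ iff $s\Vdash\alpha$.
6. $s\Vdash\mathbf B_{k+1}\alpha$ iff there is a term $t$ with $s\cup\{t=n\}\Vdash\mathbf B_k\alpha$ for all $n\in N$.
7. $s\Vdash\neg\mathbf B_k\alpha$ iff $s\nVdash\mathbf B_k\alpha$.

We read Rule 6 as a game: a *prover* (she) picks the term, and an *opponent* (he) answers with a name. An *assignment* is a finite set of equalities on distinct terms. A *world* maps every term to a name and evaluates objective formulas classically.

We write $?t$ for $\neg\neg t\lor\neg t$; a formula of this kind appears in [Schwering, 2017]. It is not a clause, so $s\Vdash{?t}$ iff $t$ or $\neg t$ belongs to $\mathsf{UP}(s)$.

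The *supports* of an objective formula are the following finite sets of clauses.

- A clause $c$ has the single support $\{c\}$.
- A non-clausal $\alpha\lor\beta$ has the supports of $\alpha$ and those of $\beta$.
- The supports of $\neg(\alpha\lor\beta)$ are the unions of a support of $\neg\alpha$ and a support of $\neg\beta$.
- The supports of $\neg\neg\alpha$ are those of $\alpha$.

By Rules 1–4, $s\Vdash\alpha$ iff $\mathsf{UP}(s)$ includes a support of $\alpha$. There is always at least one support, and a formula in conjunctive normal form (CNF) has exactly one.

**Lemma 1.** *Let $\alpha,\beta$ be objective.*

*(a) If $s\Vdash\mathbf B_k\alpha$, $\mathsf{UP}(s)\subseteq\mathsf{UP}(s')$ and $k\le k'$, then $s'\Vdash\mathbf B_{k'}\alpha$.*

*(b) If $s\Vdash\alpha$, then every world satisfying $s$ satisfies $\alpha$.*

*(c) If $s\Vdash\mathbf B_j\alpha$, and every $s'\supseteq s$ with $s'\Vdash\alpha$ satisfies $\mathbf B_k\beta$, then $s\Vdash\mathbf B_{j+k}\beta$.*

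*(d) Let $\alpha$ be built from literals with $\land$ and $\lor$. If it evaluates to true when exactly the literals in $\mathsf{UP}(s)$ count as true, then $s\Vdash\alpha$.*

*Proof.* For (a), reuse the splits and pad them with arbitrary ones. For (c), append to each leaf of a split tree for $\alpha$ a split tree for $\beta$. Parts (b) and (d) are inductions on $\alpha$, where (b) uses that subsumption and unit propagation are classically sound. ∎

To show that a clause is *not* derived, we use the following notion. A set of clauses $b$ is *stable* if no clause of $b$ subsumes the unit $\bar m$ for any literal $m$ occurring in $b$.

**Lemma 2.**

*(a) If $b$ is stable, then $\mathsf{UP}(b)$ consists of the clauses subsumed by members of $b$.*

*(b) From a finite $s$ one can compute in polynomial time a stable $b$ that uses only literals of $s$ and has $\mathsf{UP}(b)=\mathsf{UP}(s)$.*

*(c) Let $s$ be finite and $e$ an assignment to terms not occurring in $s$. Then $\mathsf{UP}(s\cup e)$ and $\mathsf{UP}(s)$ agree on clauses that mention no term of $e$. If $\square\notin\mathsf{UP}(s)$, every unit of $\mathsf{UP}(s\cup e)$ on a term outside $s$ is subsumed by a member of $e$.*

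*Proof.* (a) The set of subsumed clauses is closed under subsumption. Let $c$ and a unit $\ell$ belong to it, with $c$ subsumed by $c_0\in b$. By stability, no literal of $c_0$ is complementary to $\ell$. The weaker literals of $c$ that they subsume are then not complementary to $\ell$ either. So $c_0$ still subsumes the propagation of $c$ with $\ell$.

(b) While some clause subsumes $\bar m$ for a literal $m$ of a clause $c$, replace $c$ by $c\setminus\{m\}$. This preserves the closure and ends in a stable set.

(c) There is nothing to show if $\square\in\mathsf{UP}(s)$. Otherwise take $b$ from (b). Then $b\cup e$ is stable, and (a) applies. ∎

In particular, $s\Vdash\alpha$ is decidable in polynomial time for finite $s$ and objective $\alpha$.

### 2.3 The Validity Problem

> **Validity in $\mathcal L_d$**
> *Instance:* A formula $\Phi$.
> *Problem:* Decide whether $s\Vdash\Phi$ for every finite or infinite set of clauses $s$.

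Levels are written in unary unless stated otherwise.

The rules evaluate $\Phi$ as a monotone Boolean combination of clauses, atoms $\mathbf B_k\beta$ and negated atoms $\neg\mathbf B_j\alpha$. We treat a clause $c$ in this combination as $\mathbf B_0c$. The unnegated atoms are the *conclusions* of $\Phi$, and the atoms under a negation are its *premises*.

Let $\Gamma$ be a set of premises and $\Theta$ a set of conclusions. The pair $(\Gamma,\Theta)$ is *critical* if the combination is false when the negated members of $\Gamma$ and the members of $\Theta$ count as false and all its other inputs count as true. A set $s$ *realizes* the pair if it satisfies all of $\Gamma$ and none of $\Theta$. By monotonicity, $s\nVdash\Phi$ iff $s$ realizes a critical pair.

## 3 One-Way Gadget

We want to build models in which a sequence of splits yields certain clauses and nothing else. A clause is a poor tool for this, because $\bar\ell\lor c$ also propagates backwards, from the falsity of $c$ to $\bar\ell$. This section shows how to prevent that.

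A *one-way rule* is an expression $U\Rightarrow c$, where $U$ is a finite set of literals and $c$ a clause. For a set $R$ of such rules, let $\mathsf{UP}_R(v)$ be the least $\mathsf{UP}$-closed superset of $v$ that contains $c$ whenever it contains all members of $U$ as units, for every $U\Rightarrow c$ in $R$. Define $\Vdash_R$ by Rules 1–7 with $\mathsf{UP}_R$ in place of $\mathsf{UP}$. Lemma 1(a) carries over.

**Lemma 3.** *Let $R$ be a finite set of one-way rules, $F$ a finite set of terms, and $K\geq 0$. There is a set of clauses $s_R$, of size polynomial in $K$ and the size of $R$, with these properties.*

*(a) $\mathsf{UP}_R(v)\subseteq\mathsf{UP}(s_R\cup v)$ for all $v$. Hence $\emptyset\Vdash_R\mathbf B_k\beta$ implies $s_R\Vdash\mathbf B_k\beta$.*

*(b) If $k\le K$ and all terms of $\beta$ are in $F$, then $s_R\Vdash\mathbf B_k\beta$ implies $\emptyset\Vdash_R\mathbf B_k\beta$.*

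*Proof.* For each rule $r=(U\Rightarrow c)$, take new *auxiliary* terms $a_{r,1},\dots,a_{r,K+2}$ outside $R$ and $F$. Put into $s_R$ the clauses

$$\bigvee_{\ell\in U}\bar\ell\ \lor\ a_{r,i}\quad(1\le i\le K+2)\qquad\text{and}\qquad \neg a_{r,1}\lor\dots\lor\neg a_{r,K+2}\lor c.$$

From the units in $U$, propagation derives all $a_{r,i}$ and then $c$. This proves (a).

*Claim.* Let $v$ be a finite set of equalities on non-auxiliary terms, and let $e$ be a set of at most $K$ literals $a_{r,i}$. Then every clause of $\mathsf{UP}(s_R\cup v\cup e)$ without auxiliary terms belongs to $C=\mathsf{UP}_R(v)$.

*Proof of the Claim.* We may assume $\square\notin C$. Say that $U\Rightarrow c$ has *fired* if all members of $U$ are in $C$. Then $C$ is the $\mathsf{UP}$-closure of $v$ and the right-hand sides of the fired rules. By Lemma 2(b), $C=\mathsf{UP}(b)$ for a stable $b$ without auxiliary terms. Extend $b$ to $b'$ by adding:

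- the units in $e$, and all units $a_{r,i}$ for fired rules $r$;
- for each unfired $r=(U\Rightarrow c)$, all clauses $\bar\ell_r\lor a_{r,i}$, where $\ell_r$ is a fixed member of $U$ that is not in $C$;
- for each unfired $r$, one clause $\neg a_{r,i}\lor\neg a_{r,i'}$ with $i\ne i'$ and $a_{r,i},a_{r,i'}\notin e$.

The added binary clauses mention two terms and so subsume no unit. Thus a unit subsumed by a member of $b'$ is subsumed by a member of $b$ or by an added unit. No such unit is the complement of a literal of $b$, or some $\ell_r$, or some $\neg a_{r,i}$, or one of the $a_{r,i},a_{r,i'}$ chosen in the last item. So $b'$ is stable.

Every clause of $s_R\cup v\cup e$ is subsumed by a member of $b'$. By Lemma 2(a), so is every clause in its closure. If that clause has no auxiliary term, the member lies in $b$. This proves the Claim.

*Proof of (b).* For $v,e$ as in the Claim with $|e|+k\le K$, we show by induction on $k$ that

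$$s_R\cup v\cup e\Vdash\mathbf B_k\beta\quad\text{implies}\quad v\Vdash_R\mathbf B_k\beta.$$

The Claim gives the case $k=0$. For $k>0$, consider the first split term. If it is not auxiliary, split the same term on the right and apply the hypothesis to every answer. If it is auxiliary, apply the hypothesis to the answer $\top$. This gives $v\Vdash_R\mathbf B_{k-1}\beta$, which suffices. ∎

## 4 Infinitely Many Names

Fix a set $\Gamma=\{\mathbf B_{j_1}\alpha_1,\dots,\mathbf B_{j_m}\alpha_m\}$ with all $j_i\ge1$. We let the prover buy $\alpha_i$ at price $j_i$, in which case the opponent chooses the support she receives. Formally, $s\vdash_k\beta$ holds iff one of the following does.

- *Stop:* $s\Vdash\beta$.
- *Split:* $k\ge1$, and for some term $t$ we have $s\cup\{t=n\}\vdash_{k-1}\beta$ for all names $n$.
- *Buy:* for some $i$ with $j_i\le k$ we have $s\cup I\vdash_{k-j_i}\beta$ for all supports $I$ of $\alpha_i$.

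This relation is monotone in $k$. The next theorem says that it captures entailment from $\Gamma$, and that one model refutes all non-consequences in a given range at once. Its hypothesis always holds for $d=\infty$. It holds for every $d$ if the $\alpha_i$ are in CNF.

**Theorem 4.** *Suppose each $\alpha_i$ has at most $d$ supports. Let $s_0$ be a finite set of clauses, $F$ a finite set of terms, and $K\ge0$. There is a finite model $s^*$ of $\Gamma$ with $s_0\subseteq\mathsf{UP}(s^*)$ such that, for all $k\le K$ and all objective $\beta$ over $F$, the following are equivalent:*

*(i) $s_0\vdash_k\beta$;*

*(ii) every model $s$ of $\Gamma$ with $s_0\subseteq\mathsf{UP}(s)$ satisfies $\mathbf B_k\beta$;*

*(iii) $s^*\Vdash\mathbf B_k\beta$.*

*Proof.* The idea is to let the sum of $j_i$ digits select the support of $\alpha_i$. Until the last digit is split, the opponent has committed to nothing.

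*Construction.* List the supports of $\alpha_i$ as $I_{i,0},\dots,I_{i,M_i-1}$ with $2\le M_i\le d$, repeating a support if there is only one. Take new *digit terms* $g_{i,1},\dots,g_{i,j_i}$ outside $s_0$, $\Gamma$ and $F$. Fix distinct names $n_1,\dots,n_{M_i-1}$. For a digit term $g$ of index $i$, put

$$D(g,0)=\{g\ne n_1,\dots,g\ne n_{M_i-1}\},\qquad D(g,h)=\{g=n_h\}\quad(0<h<M_i).$$

These sets are nonempty. An equality $g=n$ subsumes all members of $D(g,h)$ for exactly one $h$, its *digit*. Every digit occurs, since $M_i\le d$.

Let $R$ contain $\emptyset\Rightarrow c$ for $c\in s_0$. For each $i$ and all digits $h_1,\dots,h_{j_i}$, let it also contain

$$D(g_{i,1},h_1)\cup\dots\cup D(g_{i,j_i},h_{j_i})\Rightarrow c\qquad\text{for all } c\in I_{i,\,(h_1+\dots+h_{j_i})\bmod M_i}.$$

Let $s^*=s_R$ be given by Lemma 3. Splitting the digit terms of index $i$ shows $\emptyset\Vdash_R\mathbf B_{j_i}\alpha_i$. By Lemma 3(a), $s^*$ satisfies $\Gamma$ and $s_0\subseteq\mathsf{UP}(s^*)$. Thus (ii) implies (iii).

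*From (i) to (ii).* Use induction on $k$, for all $s_0$ at once. By Lemma 1(a), supersets of models of $\Gamma$ are models of $\Gamma$. The case Stop follows from Lemma 1(a), Split from Rule 6, and Buy from Lemma 1(c).

*From (iii) to (i).* Let $v$ be an assignment. Call $i$ *complete* if $v$ assigns all digit terms of index $i$. Their sum then selects a support of $\alpha_i$. Let $\sigma(v)$ be the union of $s_0$, the selected supports, and the part of $v$ on non-digit terms. Let $\pi(v)$ be the number of digit terms that $v$ assigns and whose index is not complete.

*Claim.* Every clause of $\mathsf{UP}_R(v)$ without digit terms belongs to $\mathsf{UP}(\sigma(v))$.

*Proof of the Claim.* We may assume $\square\notin\mathsf{UP}(\sigma(v))$. Let $e$ be the part of $v$ on digit terms. By Lemma 2(c), $\mathsf{UP}(\sigma(v)\cup e)$ includes $D(g,h)$ only if $v$ gives $g$ the digit $h$. It is therefore closed under $R$, and so it includes $\mathsf{UP}_R(v)$. Lemma 2(c) now gives the Claim.

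By Lemma 3(b), it remains to show for all assignments $v$ that

$$v\Vdash_R\mathbf B_k\beta\quad\text{implies}\quad\sigma(v)\vdash_{k+\pi(v)}\beta.$$

We use induction on $k$. The Claim gives the case $k=0$. For $k>0$, let $t$ be the first split term.

- If $v$ already assigns $t$, apply the hypothesis to the same value and use monotonicity in the budget.
- If $t$ is an unassigned non-digit term, apply the hypothesis to every value and use Split.
- If $t$ is an unassigned digit term, but not the last unassigned one of its index, apply the hypothesis to any value. The level drops by one, $\pi$ grows by one, and $\sigma$ is unchanged.
- Let $t$ be the last unassigned digit term of index $i$. Then $\pi(v)\ge j_i-1$, so $k+\pi(v)\ge j_i$. Each support $I$ of $\alpha_i$ is selected by some value of $t$. For that value $\pi$ drops by $j_i-1$, and the hypothesis gives $\sigma(v)\cup I\vdash_{k+\pi(v)-j_i}\beta$. Now use Buy. ∎

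For $d=\infty$ it follows that $\Gamma$ entails a disjunction of belief atoms only if it entails one of them. Formula (1) shows that this fails for $d=2$.

The model $s^*$ can be very large, but the game can be evaluated without it.

**Lemma 5.** *For finite $s$, the relation $s\vdash_k\beta$ is unchanged by the following restrictions. The prover splits only terms of $s,\Gamma,\beta$ and makes no move twice. The opponent uses only names of $s,\Gamma,\beta$ and, if one exists, one further name. Hence the relation is decidable in polynomial space, even for binary levels.*

*Proof.* The prover can simulate a winning strategy while skipping its forbidden moves. She imagines the earlier answer to a repeated move, and the answer $\top$ to the first split of an unmentioned term. The imagined position differs from the real one by an assignment to unmentioned terms. By Lemma 2(c), this does not affect $\beta$.

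When $t$ is split for the first time, the position, $\Gamma$ and $\beta$ compare $t$ only with mentioned names. Exchanging two other names as values of $t$ preserves subsumption and complementarity. So all other names are equivalent answers.

A restricted play has polynomially many moves, each of polynomial size, and Stop can be tested in polynomial time. Depth-first search therefore needs polynomial space. ∎

**Theorem 6.** *The following hold for unary and for binary levels.*

*(a) Validity in $\mathcal L_\infty$ is PSPACE-complete.*

*(b) For every $d$, validity in $\mathcal L_d$ is PSPACE-complete for formulas in which every premise $\mathbf B_j\alpha$ has $\alpha$ in CNF. Hardness holds without any premises.*

*(c) Validity in $\mathcal L_\infty$ is co-NP-complete if the levels of the conclusions are bounded by a constant.*

*Proof. Membership.* To show that $\Phi$ is not valid, guess a critical pair $(\Gamma',\Theta)$. Guess a support for each level-0 member of $\Gamma'$, and let $s_0$ be their union. Let $\Gamma$ consist of the other members of $\Gamma'$. Accept if $s_0\nvdash_k\beta$ for every $\mathbf B_k\beta\in\Theta$.

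If some $s$ realizes the pair, we can guess $s_0\subseteq\mathsf{UP}(s)$, and the test succeeds by Theorem 4. Conversely, if the test succeeds, then $s^*$ realizes the pair, for $F$ and $K$ large enough to cover $\Theta$. Lemma 5 and Savitch's theorem give membership in (a) and (b).

In (c), plays have constant length, and the prover has polynomially many moves at each turn. Winning strategies for the opponent thus have polynomial size and can be guessed and checked as well.

*Hardness.* For (c), replace each variable of a propositional formula by $\mathbf B_0t$ for a term $t$ of its own. These atoms take their truth values independently.

PSPACE-hardness for $d=\infty$ is due to Chen et al. [2018], who also state it for the propositional case. We give a variant of their reduction that works for every $d$. Consider $\exists y_1\forall z_1\dots\exists y_p\forall z_p\,\theta$ with $\theta$ in negation normal form. Take terms $y_{i,0},y_{i,1},z_i,w_l$. Obtain $\theta^*$ by replacing the literals $y_i$ and $\neg y_i$ with $y_{i,1}$ and $y_{i,0}$. Put $Y_i=(y_{i,0}\lor y_{i,1})\land{?z_i}$ and

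$$\begin{aligned}\beta_0&=Y_1\land\dots\land Y_p\land\theta^*,\\ \beta_i&=Y_1\land\dots\land Y_{i-1}\land(\neg y_{i,0}\lor\neg y_{i,1})\land{?w_1}\land\dots\land{?w_{2(p-i)+1}}\qquad(1\le i\le p).\end{aligned}$$

By Lemma 1(a), $\mathbf B_{2p}(\beta_0\lor\dots\lor\beta_p)$ is valid iff $\emptyset$ satisfies it.

Suppose the quantified formula is true. For $i=1,\dots,p$, the prover splits $y_{i,u}$, where $u$ is the winning value of $y_i$, and then $z_i$. If some $y_{i,u}$ is not answered $\top$, she spends the remaining splits on the $w_l$ and obtains $\beta_i$. Otherwise she obtains $\beta_0$, using Lemma 1(d).

Suppose it is false. The opponent repeats earlier answers. He answers a new $y_{i,u}$ with $\bot$ if some $z_l$ with $l\ge i$ has been split, and otherwise with $\top$. He answers $z_l$ by the universal player's winning strategy if exactly one term from each of the first $l$ pairs $\{y_{i,0},y_{i,1}\}$ has been split, reading $y_{i,u}$ as the choice $y_i=u$. All other answers are $\top$.

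The final position is an assignment, so each $\beta_i$ requires splits of $2p$ distinct terms occurring in it. For $i\ge1$, it also requires a split of some $z_l$ with $l\geq i$, which exceeds the budget. For $\beta_0$, the splits must be all the $z_l$ and one term from each pair, with the latter answered $\top$. Then each $z_l$ came after the first $l$ pairs and was answered by the winning strategy. Giving the unsplit terms the value $\bot$ yields a world that falsifies $\theta^*$. So $\beta_0$ fails by Lemma 1(b). ∎

The tractability of constant query levels extends to knowledge bases held at any level.

**Corollary 7.** *For every $d$ and constant $k$, validity of $\mathbf B_{j_1}\mathrm{KB}_1\land\dots\land\mathbf B_{j_m}\mathrm{KB}_m\supset\mathbf B_k\beta$, with all $\mathrm{KB}_i$ in CNF, is in PTIME.*

*Proof.* Apply Theorem 4 with the level-0 clauses as $s_0$. Supports are unique, so the game tree of Lemma 5 has constant depth and polynomial branching. ∎

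The game also gives a calculus. Write $\mathbf B_0s$ for $\bigwedge_{c\in s}\mathbf B_0c$, where $s$ is a finite set of nonempty clauses. The axioms are the propositional tautologies over belief atoms and

- $\mathbf B_0s\supset\mathbf B_k\beta$, whenever $s\Vdash\beta$;
- $\mathbf B_0\alpha\supset\bigvee_I\mathbf B_0I$, where $I$ ranges over the supports of $\alpha$.

Besides modus ponens there are two rules, in which $\Delta$ is a possibly empty conjunction of belief atoms.

- *Cases:* from $\Delta\land\mathbf B_0\,t{=}n\supset\mathbf B_k\beta$ for every name $n$ in $\Delta,\beta$ and for one further name, infer $\Delta\supset\mathbf B_{k+1}\beta$.
- *Lift:* from $\Delta\land\mathbf B_0\alpha\supset\mathbf B_k\beta$, infer $\Delta\land\mathbf B_j\alpha\supset\mathbf B_{j+k}\beta$.

**Corollary 8.** *A Boolean combination of belief atoms is valid in $\mathcal L_\infty$ iff it is derivable.*

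*Proof.* The axioms are valid, and $\Delta$ is preserved under adding clauses. So Lift is sound by Lemma 1(c), and Cases is sound by Rule 6 and the symmetry of unmentioned names.

For completeness, propositional reasoning and the axioms reduce the task to valid formulas $\bigwedge\Gamma\land\mathbf B_0s_0\supset\bigvee\Theta$, where all levels in $\Gamma$ are positive. The model $s^*$ satisfies some $\mathbf B_k\beta\in\Theta$, so $s_0\vdash_k\beta$. By induction on $k$, $s\vdash_k\beta$ makes $\bigwedge\Gamma\land\mathbf B_0s\supset\mathbf B_k\beta$ derivable. Stop uses the first axiom scheme, Split uses Cases, and Buy uses the second scheme followed by Lift. ∎

## 5 Finitely Many Names

When a premise has more than $d$ supports, the opponent may be unable to keep all of them available. The next lemma turns this shortage into a covering problem.

Let $\varphi(y_1,\dots,y_p,z_1,\dots,z_q)$ be a propositional formula with $p,q\geq1$. A *cover* for $\varphi$ is a set $S\subseteq\{0,1\}^q$ such that for every $u\in\{0,1\}^p$ there is an $e\in S$ with $\varphi(u,e)$ true.

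**Lemma 9.** *From $\varphi$ and a unary $j\ge1$ one can compute in polynomial time a formula $\mathbf B_j\alpha\supset\mathbf B_{p+j}\beta$, mentioning only the name $\top$, such that for every $d\le\infty$ it is valid in $\mathcal L_d$ iff $\varphi$ has no cover of size at most $d^j$.*

*Proof.* Take terms $y_{i,0},y_{i,1}$ for $i\le p$, terms $z_1,\dots,z_q$, and terms $w_1,\dots,w_j$. Obtain $\psi$ from the negation normal form of $\neg\varphi$ by replacing the literals $y_i$ and $\neg y_i$ with $y_{i,1}$ and $y_{i,0}$. Define

$$A=\bigvee_{i\le p}(\neg y_{i,0}\lor\neg y_{i,1}),\qquad W=\bigwedge_{l\le j}{?w_l},\qquad Y=\bigwedge_{i\le p}(y_{i,0}\lor y_{i,1}),$$

$$\alpha=\bigwedge_{l\le q}{?z_l},\qquad\beta=(A\land W)\lor(Y\land\psi).$$

The premise says that $j$ splits settle all the $z_l$. The prover is meant to choose $u$ with $p$ splits and then use the premise. If she looks at the premise first, the opponent can raise the alarm $A$, and she can no longer afford $W$. Below, $z^1$ stands for $z$ and $z^0$ for $\neg z$.

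*Claim 1.* If there is no cover of size at most $d^j$, the implication is valid.

*Proof of Claim 1.* Let $s\Vdash\mathbf B_j\alpha$, and fix a split tree that shows it. At each leaf, reached by a set $v$ of equalities, choose $e\in\{0,1\}^q$ with $z_l^{e_l}\in\mathsf{UP}(s\cup v)$ for all $l$. At most $d^j$ vectors are chosen, so they do not form a cover. Take $u$ such that $\varphi(u,e)$ is false for all of them.

The prover splits $y_{1,u_1},\dots,y_{p,u_p}$. If some answer is not $\top$, then $A$ holds, and she obtains $W$ by splitting $w_1,\dots,w_j$. Otherwise $Y$ holds, and she follows the fixed tree. At each leaf $\psi$ holds by Lemma 1(d).

*Claim 2.* If there is a cover $S$ of size at most $d^j$, the implication is not valid.

*Proof of Claim 2.* Choose a surjection $\lambda:N^j\to S$ and new terms $g_1,\dots,g_j$. Let $s$ consist of the clauses

$$g_1\ne a_1\lor\dots\lor g_j\ne a_j\lor z_l^{\lambda(a)_l}\qquad(a\in N^j,\ l\le q).$$

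Splitting $g_1,\dots,g_j$ shows $s\Vdash\mathbf B_j\alpha$.

We give the opponent a strategy against $\mathbf B_{p+j}\beta$. Call a split *proper* if its term has not been split before and is not one of the $w_l$.

- A repeated split gets the earlier answer. Each $w_l$ gets $\top$.
- A $y$-term gets $\top$ if its split is among the first $p$ proper splits, and $\bot$ otherwise.
- At the first proper split of a term other than a $y$-term, or at the end of the play if there is none, he fixes $a\in N^j$. If the $y$-terms answered $\top$ so far are exactly $y_{1,u_1},\dots,y_{p,u_p}$ for some $u$, he chooses $a$ with $\varphi(u,\lambda(a))$ true. Otherwise he chooses any $a$.
- He answers $g_l$ with $a_l$. He answers $z_l$ with $\top$ if $\lambda(a)_l=1$ and with $\bot$ otherwise. All remaining terms get $\top$.

Let $v$ be the assignment after $p+j$ splits. Call a world *admissible* if it extends $v$ and gives all $g_l$ and $z_l$ the values just described. Every admissible world satisfies $s\cup v$, whatever it does on the unsplit $y$- and $w$-terms.

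Suppose $s\cup v\Vdash A\land W$. By Lemma 1(b), $A$ holds in an admissible world that gives all unsplit $y$-terms the value $\top$. So some $y$-term was answered $\bot$, and there were at least $p+1$ proper splits. Hence some $w_l$ is unsplit. Both $w_l$ and $\neg w_l$ fail in some admissible world, so $s\cup v\nVdash{?w_l}$. This is a contradiction.

Suppose $s\cup v\Vdash Y\land\psi$. Then $Y\land\psi$ holds in an admissible world that gives all unsplit $y$-terms the value $\bot$. At most $p$ of the $y$-terms were answered $\top$. By $Y$, these are exactly $y_{1,u_1},\dots,y_{p,u_p}$ for some $u$, and they were the first $p$ proper splits. So $a$ was fixed after them, and $\varphi(u,\lambda(a))$ is true. Then $\psi$ is false in this world, again a contradiction.

Thus $s\cup v\nVdash\beta$ in every play. ∎

For the upper bound we need to shrink arbitrary countermodels. Their propagation chains can be arbitrarily long, and one-way rules let us remove them.

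**Lemma 10.** *Let $d$ be finite, and let all premises of $\Phi$ have level at most $j$. If $\Phi$ is not valid in $\mathcal L_d$, it has a countermodel of size polynomial in $d^j$ and $|\Phi|$.*

*Proof.* Let $s$ realize a critical pair $(\Gamma,\Theta)$. For each $\mathbf B_i\alpha\in\Gamma$, fix a split tree that shows it. For each leaf, reached by a set $U$ of equalities, choose a support $I\subseteq\mathsf{UP}(s\cup U)$ of $\alpha$. Put into $R$ the rules $U\Rightarrow c$ for $c\in I$. There are at most $d^j|\Phi|^2$ rules, and $\emptyset$ satisfies $\Gamma$ under $\Vdash_R$.

For every $v$, the set $\mathsf{UP}(s\cup v)$ is closed under $R$: if it includes $U$, it includes $\mathsf{UP}(s\cup U)$. Hence $\mathsf{UP}_R(v)\subseteq\mathsf{UP}(s\cup v)$. So every belief atom that $\emptyset$ satisfies under $\Vdash_R$ is true in $s$, and none of these atoms is in $\Theta$.

Apply Lemma 3, with $F$ the terms of $\Phi$ and $K$ its largest level. Then $s_R$ realizes $(\Gamma,\Theta)$. Terms outside $\Phi$ can be renamed to have short descriptions. ∎

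**Theorem 11.** *For every fixed finite $d\ge2$, validity in $\mathcal L_d$ with unary levels is co-NEXP-complete. Hardness holds for formulas $\mathbf B_j\alpha\supset\mathbf B_k\beta$ that mention a single name.*

*Proof. Membership.* To show that $\Phi$ is not valid, guess a countermodel $s$ of exponential size, as Lemma 10 permits. For $\Gamma=\emptyset$, the relation $s\vdash_k\beta$ is just $s\Vdash\mathbf B_k\beta$. By Lemma 5, each belief atom can be evaluated by searching a tree of depth at most $|\Phi|$ and branching at most $d(|s|+|\Phi|)$. This takes exponential time.

*Hardness.* We use Oracle-3-Satisfiability, which is NEXP-complete [Babai et al., 1991]. An instance is a propositional formula $\chi(r,x_1,x_2,x_3,\tau_1,\tau_2,\tau_3)$. Here $r$ is a block of variables, each $x_i$ is a block of $j\geq1$ variables, and each $\tau_i$ is one variable. The question is whether some $f:\{0,1\}^j\to\{0,1\}$ makes

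$$\chi(r,x_1,x_2,x_3,f(x_1),f(x_2),f(x_3))$$

true for all values of $r,x_1,x_2,x_3$.

We construct a formula $\varphi$, reading bit strings as numbers. Its $z$-variables encode a pair $(x,\tau)$ of a number with $\lceil\log_2d^j\rceil$ bits and one more bit. Its $y$-variables encode a bit $\mu$, a number $x'$ of the same length as $x$, and values for all variables of $\chi$. The formula says:

- if $\mu=0$ and $x'<d^j$, then $x=x'$;
- if $\mu=1$ and $\chi$ is false, then $x=x_i$ and $\tau\ne\tau_i$ for some $i\le3$.

This can be written down in polynomial time.

By the first condition, a cover contains a pair $(x,\tau)$ for every $x<d^j$. So a cover of size at most $d^j$ is the graph of a function $f:\{0,\dots,d^j-1\}\to\{0,1\}$. By the second condition, such a graph is a cover iff every assignment that falsifies $\chi$ has $\tau_i\ne f(x_i)$ for some $i$. This says that the restriction of $f$ to numbers below $2^j$ solves the instance.

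Hence the instance is solvable iff $\varphi$ has a cover of size at most $d^j$. By Lemma 9, this holds iff the corresponding implication is not valid. ∎

By the time hierarchy theorem, the problem is not in PTIME. The jump beyond PSPACE-completeness depends on the levels of the premises.

**Corollary 12.** *Let $d\geq2$ be fixed and finite. Validity in $\mathcal L_d$ with unary levels is PSPACE-complete if the premise levels are bounded by a constant. It is co-NP-complete if all levels are.*

*Proof.* Lemma 10 gives countermodels of polynomial size. By Lemma 5, they can be checked in polynomial space, and in polynomial time if all levels are constant. Both hardness proofs of Theorem 6 work for every $d$. ∎

When an explicit knowledge base is queried, the mentioned names and one further name suffice [Chen et al., 2018]. A single premise of level 1 can make exponentially many names relevant.

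**Corollary 13.** *For every $q\ge1$ there is a formula $\mathbf B_1\alpha\supset\mathbf B_{q+1}\beta$ with $O(q)$ symbols, mentioning a single name, that is valid in $\mathcal L_d$ iff $d<2^q$.*

*Proof.* Apply Lemma 9 with $j=1$ to $\bigwedge_{i\le q}(y_i\leftrightarrow z_i)$. Its only cover is $\{0,1\}^q$. ∎

## 6 Conclusion

We have classified validity in the quantifier-free logic of limited belief without nesting. With infinitely many names, the level of a premise tells an observer only what it costs to use that premise, and validity is PSPACE-complete. With finitely many names, the level also bounds the number of outcomes the agent can distinguish, and validity with unary levels is co-NEXP-complete. So although a proposition can be simulated by a term with infinitely many values when a knowledge base is queried, this simulation changes what follows from beliefs of positive level.

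For finite $d$ and binary levels, our argument gives only a co-2NEXP upper bound, and we leave the exact complexity open. It would also be interesting to know whether a similar jump occurs in other logics with two-way splits, such as that of Klassen et al. [2015].
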